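# On the Limits of GNNs for Approximate Satisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks bounded by the Weisfeiler-Leman (WL) hierarchy cannot decide satisfiability, even in dimension linear in the number $n$ of variables. We determine how far from satisfiable a formula can be while WL fails to notice. For 3-SAT with $d$ occurrences per literal, the answer is $7/8+\Theta(1/\sqrt d)$, in every dimension from $15$ up to $\Omega(n/(d^2\log d))$. In dimension $k$, we also prove a guarantee of $7/8+\Omega(\sqrt{k/n})$, whose proof answers a question of Hsieh, Kothari, Pesenti and Trevisan. Finally, we construct formulas that are harder than the random parity systems used so far. Dimension $\Omega(\varepsilon n)$ is needed to tell satisfiable 4-SAT formulas from formulas of value at most $15/16+\varepsilon$, with only $O(\varepsilon^{-3/2})$ occurrences per variable. The same dimension is needed to tell almost satisfiable 3-SAT formulas from formulas of value at most $7/8+\varepsilon$.

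## 1 Introduction

Learning-based solvers for Boolean Satisfiability (SAT) usually encode a formula as a graph and pass it to a Graph Neural Network (GNN). What such a network can compute is limited by the Weisfeiler-Leman hierarchy (Xu et al., 2019; Morris et al., 2019). Peltonen & Wattenhofer (2026, Theorem 5.3) give two 3-SAT formulas of size $O(k)$, only one of them satisfiable, that $k$-WL does not distinguish.

Their unsatisfiable formula is very close to satisfiable, since an assignment can violate just one clause. Atserias & Dawar (2019) obtain a much larger gap in the language of counting logic. For each fixed $\varepsilon>0$, at most a $7/8+\varepsilon$ fraction of the clauses of their second formula can be satisfied, and the dimension is still linear. However, their formulas become denser and the dimension shrinks as $\varepsilon$ decreases. This leaves a quantitative question: *How much unsatisfiability can a formula of given size and density hide from a GNN?*

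Our main result (Theorem 4.1) settles the dependence on the number $d$ of occurrences per literal. There are regular pairs, indistinguishable in linear dimension, in which one formula is satisfiable and the other has value at most $7/8+3/(8\sqrt d)$. Conversely, every formula that 15-WL confuses with a satisfiable one has value $7/8+\Omega(1/\sqrt d)$. The construction is a regular, quantitative version of that of Atserias and Dawar. The matching converse requires new rounding arguments.

The converse also shows that a satisfiable 3-SAT formula can be confused with one of value $7/8+\varepsilon$ only up to dimension $O(1+\varepsilon^2n)$. We then show that this barrier is special to satisfiable 3-SAT. With four literals per clause, or with almost satisfiable 3-SAT formulas, a new construction reaches dimension $\Omega(\varepsilon n)$ (Theorem 4.2). Random parity systems stop at $O(\varepsilon^2n)$ and $O(\varepsilon^4n)$, respectively.

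## 2 Preliminaries

**Boolean satisfiability.** Variables take values in $\{\pm1\}$, with $+1$ meaning true, so a literal is a linear form $\pm x_i$. A formula is a set of clauses, each on distinct variables. It is an E$w$-CNF formula if all clauses have exactly $w$ literals. We often specify a clause by the one pattern of values it *forbids*. The *value* $\mathrm{val}(f)$ is the largest fraction of clauses satisfied by one assignment. We write $x^S=\prod_{i\in S}x_i$.

**Graph representation.** Following Peltonen & Wattenhofer (2026), the graph $\mathrm{LCN}(f)$ has a node for each clause and for each of the $2n$ literals. Clauses are joined to their literals. Edges of a second color join complementary literals.

**Weisfeiler-Leman test.** We write $f\equiv_k\tilde f$ if $k$-WL does not distinguish the two LCNs. We use the numbering of dimensions common in machine learning. For $k\ge2$, we then have $f\equiv_k\tilde f$ if and only if Duplicator wins the *bijective $k$-pebble game* (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts one of $k$ pebble pairs and Duplicator names a bijection between the graphs. Spoiler then places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

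**Hypercontractivity.** A polynomial $p$ of degree at most two in independent uniform signs satisfies $\|p\|_j\le(j-1)\|p\|_2$ for $j\ge2$ (O'Donnell, 2014, Theorem 9.21).

## 3 Related work

**Expressivity and counting logic.** Parity constructions against WL go back to Cai et al. (1992), and Atserias et al. (2009) adapted them to linear equations. Atserias & Dawar (2019) compare a random parity system with its homogeneous version, as we do. Connections between counting logic and sum-of-squares relaxations were established by Dawar & Wang (2017) and Atserias & Ochremiak (2018). Lemma 5.2 is a version of that connection, with a direct proof.

**Proof complexity.** Expansion makes random parity systems hard to refute (Ben-Sasson & Wigderson, 2001; Grigoriev, 2001; Schoenebeck, 2008). Kothari et al. (2017) give the sum-of-squares analogue of the dimension bound in Theorem 4.1(a). For arity $w$ and density $\Delta$, the refutation degree is $\Theta(n/\Delta^{2/(w-2)})$ (Zhu et al., 2026). Random systems reach advantage $\varepsilon$ at density $\Theta(\varepsilon^{-2})$, which gives the limits quoted in the introduction.

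**Beating the random assignment.** With $d$ occurrences, Håstad (2000) achieves an advantage of $\Omega(1/d)$, while Trevisan (2001) shows that the ratio $7/8+O(1/\sqrt d)$ is hard. Barak et al. (2015) achieve $\Omega(1/\sqrt d)$ for parities of odd arity and for triangle-free instances, and leave general 3-SAT open. For satisfiable 3-SAT, Hsieh et al. (2024) achieve $7/8+\tilde\Omega(n^{-3/4})$ and ask for $7/8+\Omega(n^{-1/2})$. We use their ideas of reweighting and of controlling low-degree terms through satisfiability. We also use the decoupling of Khot & Naor (2008) and a smoothed form of the greedy step of Barak et al.

**Copies of variables.** Replacing variables by copies appears in Trevisan (2001). For binary constraints, Buhai et al. (2026) and Ghosh (2026) obtain hardness with second-order terms below $1/\sqrt d$. Ghosh does so through a quadratic loss for disagreeing copies. Our construction works at the random assignment threshold, and its extra clauses penalize the *bias* of the copies.

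## 4 Indistinguishable families of formulas

### 4.1 Regular 3-SAT

Consider first the eight clauses on three variables. Their value is exactly $7/8$, and every literal occurs four times. Color refinement cannot tell disjoint copies of this formula from a satisfiable formula with the same size and degrees. Higher dimensions do better, but only by a term of order $1/\sqrt d$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Let $d\ge10$ be even, let $n$ be divisible by 3, and let $2\le k\le cn/(d^2\log d)$. There are E3-CNF formulas $f\equiv_k\tilde f$ on $n$ variables, with every literal occurring exactly $d$ times, such that $f$ is satisfiable and*
$$\mathrm{val}(\tilde f)\le\frac78+\frac{3}{8\sqrt d}.$$

*(b) Let $f\equiv_k\tilde f$ be any E3-CNF formulas on $n$ variables, with $15\le k\le n$ and every literal occurring at most $d$ times. If $f$ is satisfiable, then*
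$$\mathrm{val}(\tilde f)\ge\frac78+c\max\Big\{\frac1{\sqrt d},\sqrt{\frac kn}\Big\}.$$

Taking $d=10$ in (a) already implies the main theorem of Peltonen & Wattenhofer (2026). Part (a) is proved in Appendix A, and part (b) follows from Section 5.

**Implications for GNNs.** Suppose a network bounded by $k$-WL must output a valid lower bound on the value of its input. On some satisfiable formulas with $d$ occurrences per literal, it cannot output more than $7/8+3/(8\sqrt d)$. The 15-WL coloring always justifies $7/8+c/\sqrt d$. In the worst case, raising the dimension from 15 to $cn/(d^2\log d)$ therefore improves the certified advantage by at most a constant factor.

### 4.2 Formulas harder than random ones

Both terms in Theorem 4.1(b) fail for clauses of four literals. The second also fails when $f$ is only almost satisfiable.

**Theorem 4.2.** *Let $k\ge2$ and $0<\varepsilon<1/16$.*

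*(a) There are E4-CNF formulas $f\equiv_k\tilde f$ with $O(k/\varepsilon)$ variables, each occurring $O(\varepsilon^{-3/2})$ times, such that $f$ is satisfiable and $\mathrm{val}(\tilde f)\le15/16+\varepsilon$.*

*(b) For every $0<\delta<1$, there are E3-CNF formulas $f\equiv_k\tilde f$ with $O_\delta(k/\varepsilon)$ variables such that $\mathrm{val}(f)\ge1-\delta$ and $\mathrm{val}(\tilde f)\le7/8+\varepsilon$.*

We start from a parity system whose density does not depend on $\varepsilon$, and replace each variable by a block of copies. An assignment gains on the parity clauses only by making blocks biased. Clauses inside the blocks take this gain back. Their own contribution to the advantage is $O(1/B)$ for a quadratic penalty on blocks of size $B$, and $O(1/B^2)$ for a quartic penalty. The proof is in Appendix B.

## 5 Positive results for distinguishability

A formula that WL confuses with a satisfiable one inherits a weak form of a solution. All polynomials below are reduced modulo $x_i^2=1$.

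**Definition 5.1.** A *pseudo-solution of degree $2h$* of a 3-SAT formula is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2h$ such that

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le h$;
- $\tilde{\mathbb E}\big[p\prod_{\ell\in C}(1-\ell)\big]=0$ for every clause $C$, whenever $\deg p\le2h-3$.

The indicator of an assignment to at most $h$ variables is its own square. So $\tilde{\mathbb E}$ defines consistent probability distributions on all such sets of variables. These distributions satisfy the clauses they cover.

**Lemma 5.2.** *Let $f\equiv_{3h}\tilde f$ be 3-SAT formulas, with $h\ge5$. If $f$ is satisfiable, then $\tilde f$ has a pseudo-solution of degree $2h$.*

**Theorem 5.3.** *Let an E3-CNF formula have $n$ variables, each in at most $D$ clauses. If it has a pseudo-solution of degree $2h$ with $5\le h\le n$, then its value is at least $7/8+\Omega(\max\{1/\sqrt D,\sqrt{h/n}\})$.*

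The proofs are in Appendices C and D. Theorem 4.1(b) follows with $h=\lfloor k/3\rfloor$ and $D=2d$.

The main step is a stability statement. If the value is close to $7/8$, then every pseudo-solution treats almost every clause as a parity constraint with uncorrelated literals. The error is linear in the advantage. This lets us round the cubic part of the objective without losing on the quadratic part.

*Remark 5.4 (Shorter clauses).* Theorem 4.1(b) extends to clauses with at most three literals. Hyperplane rounding of a pseudo-solution satisfies each three-literal clause with probability at least $7/8$ (Karloff & Zwick, 1997; Zwick, 2002). It satisfies each shorter clause with probability at least $0.878$ (Goemans & Williamson, 1995). If a fraction $\beta$ of the clauses is short, the advantage over $7/8$ is thus at least $0.003\beta$. It is also at least $\gamma-\beta$, where $\gamma$ is the advantage that Theorem 5.3 gives on the long clauses. One of these is at least $\gamma/400$.

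*Remark 5.5 (Algorithm).* The proof of Theorem 5.3 uses the optimum only as an upper bound on the expected value of a constant number of explicit random assignments. For $h=5$, these can be sampled in polynomial time from the pseudo-solution. We therefore get a rounding of a polynomial-size semidefinite program that achieves $7/8+\Omega(\max\{D^{-1/2},n^{-1/2}\})$ on satisfiable formulas. This is the guarantee asked for by Hsieh et al. (2024).

## 6 Conclusions and future work

We determined, up to a constant factor in the advantage, the largest satisfiability gap that WL misses on 3-SAT formulas with a bounded number of occurrences. We also showed that random parity systems are not the hardest examples for 4-SAT or for almost satisfiable 3-SAT.

Two questions remain open. For satisfiable 3-SAT, we place the dimension needed to detect value at most $7/8+\varepsilon$ between $\Omega(\varepsilon^4n/\log(1/\varepsilon))$ and $O(1+\varepsilon^2n)$, but we do not determine the exponent. In addition, our formulas come from the probabilistic method, and we do not know explicit ones with the same parameters.

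## A Regular indistinguishable instances (proof of Theorem 4.1(a))

### A.1 The base hypergraph

A *base hypergraph* has vertex set $V=V_1\cup V_2\cup V_3$, with parts of size $\nu$. Each of its $\nu t$ edges has one vertex in each part, and each vertex lies in $t$ edges. For a set $S$ of edges, $\partial S$ is the set of vertices of odd degree in $S$. Put
$$L=200t,\qquad \alpha=\frac1{\ln L},\qquad r=\frac{\nu}{2e^4L^2}.$$

**Lemma A.1.** *If $r\ge2$, there is a base hypergraph with $|\partial S|\ge\alpha|S|$ whenever $|S|\le r$. In particular, its edges are distinct.*

*Proof.* Independently for each part, assign the edges to vertices by a uniformly random $t$-to-one map. Fix a set $S$ of $j\le r$ edges, and reveal its $3j$ vertices one at a time. Each repeats an earlier vertex with conditional probability at most $jt/(\nu t-j)\le2j/\nu$.

If there are $R$ repeats, at least $3j-2R$ vertices have degree one. So $|\partial S|<\alpha j$ requires $R>(3-\alpha)j/2$. The probability that this happens for some $S$ of size $j$ is at most
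$$\Big(\frac{e\nu t}{j}\Big)^j8^j\Big(\frac{2j}{\nu}\Big)^{(3-\alpha)j/2}\le\Big(16et\,(e^2L)^{-(1-\alpha)}\Big)^j\le\Big(\frac{16et}{L}\Big)^j<4^{-j}.$$
Here we used $L^\alpha=e$ and $\alpha\le1/2$. The sum over $j\ge1$ is less than one. ∎

### A.2 The construction

All our formulas have the same shape. A *lift* of the hypergraph is a family of formulas $F_b$, indexed by signs $b=(b_e)$ on the edges. The variables are partitioned into blocks, one per vertex. The clauses of $F_b$ are partitioned into groups $F_v$ and $F_{e,b_e}$ with the following properties.

- $F_v$ uses only block $v$, and is invariant under negating the whole block.
- $F_{e,\pm1}$ use only the blocks of $e$. Multiplying each block $v\in e$ by a sign $z_v$ maps $F_{e,1}$ onto $F_{e,z^e}$.

**Lemma A.2.** *Every lift of the hypergraph of Lemma A.1 satisfies $F_{\mathbf 1}\equiv_kF_b$, for all $b$ and all $2\le k\le\alpha r/6$.*

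*Proof.* For $U\subseteq V$ with $|U|\le3k$, let $\mathcal S_U=\{S:|S|\le r,\ \partial S\subseteq U\}$. Its members have size at most $3k/\alpha\le r/2$, so $\mathcal S_U$ is closed under symmetric difference. By expansion, $\partial$ is injective on it. Hence $\partial S\mapsto b^S$ is a character of the subspace $\partial\mathcal S_U$ of $\mathbb F_2^U$.

Call $z\in\{\pm1\}^U$ *consistent* if $z^{\partial S}=b^S$ for all $S\in\mathcal S_U$. This implies $z^e=b_e$ for all edges $e\subseteq U$. The empty assignment is consistent, and so is every restriction of a consistent assignment. A consistent $z$ also extends consistently to any $U'\supseteq U$ of size at most $3k$. Indeed, the characters prescribed on $\mathbb F_2^U$ and on $\partial\mathcal S_{U'}$ agree on the intersection $\partial\mathcal S_U$, so they have a common extension.

Give the literals of block $v$ and the clauses of $F_v$ the *support* $\{v\}$. Give the clauses of $F_{e,\pm1}$ the support $e$. Duplicator maintains a consistent $z$ on the union $U$ of the pebbled supports, such that multiplication by $z$ maps each pebbled node to its partner.

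When Spoiler lifts a pair, Duplicator restricts $z$ to the remaining supports. For each possible support $\sigma$, she chooses a consistent extension to $U\cup\sigma$, and maps the nodes with support $\sigma$ by this extension. This defines a bijection, and the invariant holds wherever Spoiler places the pair. All pebbled nodes are moved by the same change of signs, so the pebbles define a partial isomorphism. ∎

*Proof of Theorem 4.1(a).* Take $t=d/2$ and $\nu=n/3$. For small $c$ we have $k\le\alpha r/6$, and hence $r\ge2$. Each block is a single variable, and $F_v$ is empty. The group $F_{e,b_e}$ consists of the four clauses forbidding the patterns with $x^e=-b_e$. Every literal occurs $2t=d$ times, and the all-true assignment satisfies $f=F_{\mathbf 1}$.

An assignment $x$ satisfies a fraction $\frac78+\frac1{8\nu t}\sum_eb_ex^e$ of $F_b$. For uniform $b$, Hoeffding's inequality shows that this exceeds $\frac78+\frac3{8\sqrt d}$ with probability at most $e^{-9\nu/4}$. Since $2^{3\nu}e^{-9\nu/4}<1$, some $\tilde f=F_b$ has the required value. Lemma A.2 gives $f\equiv_k\tilde f$. ∎

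## B Formulas harder than random ones (proof of Theorem 4.2)

### B.1 Choosing the signs

We pass from discrepancy to real vectors by separating scales, in the spirit of Bilu & Linial (2006).

**Lemma B.1.** *Let $\kappa>0$, and let $t$ be large enough in terms of $\kappa$. The hypergraph of Lemma A.1 has signs $b$ such that, for all $X\in\mathbb R^V$,*
$$\sum_eb_eX^e\le\kappa t\Big(\sum_{v\in V_1}X_v^2+\sum_{v\in V_2\cup V_3}X_v^4\Big).$$

*Proof.* Put $\Lambda=12e\nu/(\alpha r)=O(t^2\log t)$ and $K=\sqrt{2t\ln(3\Lambda)}$. For large $t$ we have $K\ge1/\alpha$. We first find $b$ such that
$$\sum_{e\subseteq W}b_ex^e\le K|W|\qquad\text{for all }W\subseteq V,\ x\in[-1,1]^W.\tag{1}$$
By multilinearity, it suffices to consider $x\in\{\pm1\}^W$. If $|W|<\alpha\lfloor r\rfloor$, expansion shows that $W$ contains at most $|W|/\alpha$ edges, so (1) holds for every $b$.

For each size $w\ge\alpha\lfloor r\rfloor$, there are at most $(6e\nu/w)^w\le\Lambda^w$ pairs $(W,x)$. Each $W$ contains at most $tw$ edges. So for uniform $b$, each pair violates (1) with probability at most $e^{-K^2w/(2t)}=(3\Lambda)^{-w}$. Since $\sum_{w\ge1}3^{-w}<1$, a suitable $b$ exists.

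Now let $p_v=2$ on $V_1$ and $p_v=4$ elsewhere, and put $a_v=|X_v|^{p_v}$. We may discard the vertices with $a_v=0$. Fix $R>1$, draw $\xi$ uniformly from $[0,1]$, and partition the vertices by the value of $\lfloor\log_Ra_v+\xi\rfloor$.

Consider a class $W$ with largest weight $\tau$, and apply (1) to $x_v=X_v/\tau^{1/p_v}$. Since $\frac12+\frac14+\frac14=1$, the edges inside $W$ contribute at most $K\tau|W|\le KR\sum_{v\in W}a_v$.

Next consider an edge whose largest and smallest weights have ratio $q$. It satisfies $|X^e|\le q^{-1/4}\sum_{v\in e}a_v$, and it is split between classes with probability at most $\log_Rq$. As $q^{-1/4}\ln q\le2$, the split edges contribute at most $(2t/\ln R)\sum_va_v$ in expectation.

Thus $\sum_eb_eX^e\le(KR+2t/\ln R)\sum_va_v$. Choose $R=e^{4/\kappa}$, and then $t$ so large that $KR\le\kappa t/2$. ∎

In both constructions below, we fix $t$ and take $\nu=\Theta_t(k)$ with $k\le\alpha r/6$. We set $f=F_{\mathbf 1}$ and $\tilde f=F_b$, with $b$ from Lemma B.1. Then $f\equiv_k\tilde f$ by Lemma A.2.

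The *excess* of a clause that forbids the pattern $s$ on $x_1,\dots,x_w$ is $\prod_i(1+s_ix_i)-1$. An assignment with average excess $z$ satisfies a fraction $1-2^{-w}(1+z)$ of the clauses.

For $B$ signs with mean $X$, let $m_2$ and $m_4$ be the average products of two and of four distinct signs. Newton's identities give
$$m_2=\frac{BX^2-1}{B-1},\qquad m_4=\frac{B^4X^4-(6B-8)B^2X^2+3B(B-2)}{B(B-1)(B-2)(B-3)}.\tag{2}$$

### B.2 Satisfiable 4-SAT

*Proof of Theorem 4.2(a).* Take $\kappa=1/24$, so that $t$ is an absolute constant. Let $B$ be large and odd, and let $A=2\lfloor B^2/(16t)\rfloor+1$. Index the blocks of $V_1$ by $\mathbb Z_A$, and all other blocks by $\mathbb Z_B$.

For each position $a\in\{1,2,3\}$, fix a map $\sigma_a$ from pairs of indices at the other two positions to nonzero indices at position $a$. Choose it with fibers as equal in size as possible. Its value at a uniform pair is then within total variation distance $O(B^{-2})$ of uniform. For $a=1$ this holds because $0\le B^2-8t(A-1)<16t$. For $a=2,3$ it holds because $AB$ pairs are spread over $B-1$ values.

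The clauses are as follows.

- **Edge clauses.** Take an edge $e$, a position $a$, and variables $x_1,x_2,x_3$, one from each block of $e$. Let $x_a'$ be obtained from $x_a$ by adding to its index the value of $\sigma_a$ at the other two indices. Add the four clauses forbidding $(x_1,x_2,x_3,x_a')=(s_1,s_2,s_3,s_a)$, where $s_1s_2s_3=-b_e$.
- **Vertex clauses.** For $v\in V_2\cup V_3$ and every four variables of block $v$, add the six clauses on them with exactly two negative literals.

An edge clause determines $e$, $a$ and the shift. Since $A$ and $B$ are odd, it also determines $x_a$. So all clauses are distinct, and we have a lift. The all-true assignment satisfies $F_{\mathbf 1}$. There are $O(\nu B^2)$ variables, each in $O(B^3)$ clauses.

Fix an assignment, with block means $X_v$. Each quadruple of edge clauses has total excess
$$4\Big(1+x_ax_a'-b_e(x_a+x_a')\prod_{i\ne a}x_i\Big)-4.$$
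Hence the clauses of $e$ and $a$ have total excess $4AB^2\big(m_2(v)-2b_eX^e+O(B^{-2})\big)$, where $v$ is the vertex of $e$ in $V_a$. The vertex clauses of $v$ have total excess $6\binom B4\big(m_4(v)-2m_2(v)\big)$.

Put $M=4tAB^2$ and $\omega=6\binom B4/M=\frac12+O(1/B)$. The total excess, divided by $M$, is
$$\sum_{v\in V_1}m_2(v)+\sum_{v\in V_2\cup V_3}\big((1-2\omega)m_2(v)+\omega m_4(v)\big)-\frac6t\sum_eb_eX^e+O(\nu/B^2).$$
By (2), each term of the first sum is at least $X_v^2-O(B^{-2})$. Each term of the second sum is at least
$$\omega X_v^4-O(X_v^2/B+B^{-2})\ge\tfrac14X_v^4-O(B^{-2}).$$
By Lemma B.1, the whole expression is at least $-O(\nu/B^2)$. There are at least $3\nu M$ clauses, so $\mathrm{val}(F_b)\le15/16+O(B^{-2})$. Take $B=\Theta(\varepsilon^{-1/2})$. ∎

### B.3 Almost satisfiable 3-SAT

*Proof of Theorem 4.2(b).* Take $\kappa=\delta/8$ and $t\ge4/\delta$ large enough for Lemma B.1. Put $q=\lceil2\kappa t\rceil\le\delta t/2$ and $B=\lceil1/\varepsilon\rceil$. Each block has $B$ main variables and $qB$ auxiliary variables, which gives $O_\delta(k/\varepsilon)$ variables in total.

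- **Edge clauses.** For each choice of main variables $x_1,x_2,x_3$, one from each block of $e$, forbid the four patterns with product $-b_e$.
- **Vertex clauses.** For each pair $x,x'$ of main variables and each auxiliary variable $y$ of one block, forbid the four patterns of $(x,x',y)$ with $x=x'$.

This is a lift with $4\nu tB^3$ edge clauses and at most $6\nu qB^3$ vertex clauses. The all-true assignment satisfies the edge clauses of $F_{\mathbf 1}$, so $\mathrm{val}(F_{\mathbf 1})\ge1-\delta$.

Let $X_v$ be the mean of the main variables of block $v$. By (2), Lemma B.1 and $X_v^4\le X_v^2$, the total excess in $F_b$ is
$$2qB^2\sum_v(BX_v^2-1)-4B^3\sum_eb_eX^e\ge-6\nu qB^2.$$
The average excess is thus at least $-1/B$, and $\mathrm{val}(F_b)\le7/8+\varepsilon$. ∎

## C From WL to pseudo-solutions (proof of Lemma 5.2)

Consider tuples of at most $3h$ literals, each tuple taken from $f$ or from $\tilde f$. Two tuples have the same *type* if Duplicator wins the $3h$-pebble game that starts with these tuples pebbled. This is an equivalence relation, and the two empty tuples have the same type. It is preserved by permuting and deleting entries. If a pebble is free, it is also preserved by negating an entry. Playing $i$ rounds gives the following property.

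$(*)$ If $w,w'$ have the same type and $|w|+i\le3h$, there is a bijection $u\mapsto u'$ between $i$-tuples of literals such that $wu$ and $w'u'$ always have the same type.

In particular, each type has equally many tuples in both formulas. Also, a prefix of a uniformly random tuple of a given type is uniform within its own type.

Fix a satisfying assignment $y$ of $f$, and let $y(w)$ be the product of its values on the literals of $w$. For a tuple $w$ of length at most $2h$ in either formula, let $m(w)$ be the average of $y(w')$ over the tuples $w'$ of $f$ with the type of $w$. By the facts above, $m$ is symmetric, changes sign when an entry is negated, and satisfies $m(w,\ell,\ell)=m(w)$. So $\tilde{\mathbb E}\prod_iw_i=m(w)$ defines a linear functional for $\tilde f$, with $\tilde{\mathbb E}1=1$.

*Clauses.* Suppose some entries of $w$ form a clause of $\tilde f$. Then the corresponding entries of every $w'$ of the same type form a clause of $f$, since Spoiler could otherwise win with two free pebbles. As $y$ satisfies that clause, the clause condition of Definition 5.1 follows by averaging.

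*Positivity.* Define symmetric matrices $M$ for $f$ and $\tilde M$ for $\tilde f$. Both are indexed by tuples of at most $h$ literals and have entries $m(uv)$. Call a pair $(R,\tilde R)$ of matrices with these index sets *typed* if the $(u,v)$ entries of both are given by one function of $|u|$ and the type of $uv$. Typed pairs include the identities and $(M,\tilde M)$. They are closed under linear combinations and, by $(*)$, under products. Summing type by type, every typed pair satisfies
$$\langle\tilde M,\tilde R\rangle=\langle M,R\rangle=\sum_{u,v}y(u)R(u,v)y(v).$$
Let $p$ be a polynomial that is $1$ on the negative eigenvalues of $\tilde M$ and $0$ on the others. Apply the identity to $(p(M)^2,p(\tilde M)^2)$. The left side is the sum of the negative eigenvalues of $\tilde M$, and the right side is nonnegative. Hence $\tilde M$ is positive semidefinite. ∎

## D Rounding pseudo-solutions (proof of Theorem 5.3)

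Let the formula have $m$ clauses. For a clause $C$ with literals $\ell_1,\ell_2,\ell_3$, put $P_C=1-\prod_a(1-\ell_a)$. Let $P=P_1+P_2+P_3$ be the average of the $P_C$, split by degree. An assignment $x$ satisfies a fraction $(7+P(x))/8$ of the clauses. In this appendix,
$$\varepsilon=\max_{x\in\{\pm1\}^n}P(x)=\max_{x\in[-1,1]^n}P(x)\ge0.$$
We must bound $\varepsilon$ from below. All implied constants are absolute.

### D.1 Stability and decoupling

Fix a pseudo-solution and a clause $C$. Let $\mu_a=\tilde{\mathbb E}\ell_a$ and $\rho_a=\tilde{\mathbb E}\ell_b\ell_c$, where $\{a,b,c\}=\{1,2,3\}$. Let $\eta_C$ be the probability that exactly one literal is false. Since the clause is satisfied, $\eta_C$ is also the probability that $\ell_1\ell_2\ell_3=-1$. The *defect* of $C$ is
$$\Delta_C=\eta_C+|\mu|^2+|\rho|^2.$$

Put $\lambda=1/10$ and $x_0=1$. Let $\gamma_0,\dots,\gamma_n$ be centered jointly Gaussian variables with covariances $\lambda\tilde{\mathbb E}x_ix_j$. The *sine vector* of $\tilde{\mathbb E}$ is $(\sin\gamma_i)_{i\ge1}$. The Gaussian characteristic function gives
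$$\mathbb E[\sin\gamma_i\sin\gamma_j]=e^{-\lambda}\sinh(\lambda\tilde{\mathbb E}x_ix_j).\tag{3}$$

**Lemma D.1.** *Every pseudo-solution of degree at least 6 satisfies*
$$\frac1m\sum_C\Delta_C\le500\varepsilon,\qquad\tilde{\mathbb E}P_2\ge-O(\varepsilon),\qquad\tilde{\mathbb E}P_3\ge1-O(\varepsilon).$$

*Proof.* Let $x$ be the sine vector multiplied by one random sign with conditional mean $\sin\gamma_0$. Fix $C$, write $\eta=\eta_C$, and rename variables so that $\ell_a=x_a$. From $\mu_a-\rho_a=\tilde{\mathbb E}[\ell_a(1-\ell_1\ell_2\ell_3)]$ we get
$$\sum_a(\mu_a-\rho_a)=2\eta,\qquad|\mu_a-\rho_a|\le2\eta,\qquad|\mu-\rho|^2\le12\eta.\tag{4}$$
By (3),
$$\mathbb EP_C(x)=e^{-\lambda}\sum_a(\sinh\lambda\mu_a-\sinh\lambda\rho_a)+\mathbb E\prod_{a=0}^3\sin\gamma_a.$$
The derivative of $\sinh$ on $[-\lambda,\lambda]$ lies in $[1,1.01]$. By (4), the first term is at least $1.94\lambda e^{-\lambda}\eta\ge0.175\eta$.

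Expanding the sines into exponentials shows that the second term equals $\frac12e^{-2\lambda}(A_+-A_-)$. Here $A_\pm$ is the average of $\exp(-\lambda\langle s,\mu\pm\rho\rangle)$ over the four $s\in\{\pm1\}^3$ with $s_1s_2s_3=\pm1$. On each of these two sets, the coordinates of $s$ are centered and uncorrelated. The exponents have absolute value at most $6\lambda$. Taylor's theorem therefore gives
$$A_+\ge1+\tfrac12e^{-6\lambda}\lambda^2|\mu+\rho|^2,\qquad A_-\le1+\tfrac12e^{6\lambda}\lambda^2|\mu-\rho|^2.$$
By (4), the second term is at least $|\mu+\rho|^2/1000-0.045\eta$. Also $\Delta_C\le7\eta+|\mu+\rho|^2/2$. Together,
$$\mathbb EP_C(x)\ge0.13\eta+|\mu+\rho|^2/1000\ge\Delta_C/500.$$
Averaging over $C$ proves the first claim.

Let $\bar x=\tilde{\mathbb E}x\in[-1,1]^n$. We have $|P_2(\bar x)|+|P_3(\bar x)|\le\frac2m\sum_C\Delta_C$ and $P(\bar x)\le\varepsilon$. So $\tilde{\mathbb E}P_1=P_1(\bar x)\le O(\varepsilon)$. By (4), $\tilde{\mathbb E}(P_1+P_2)\ge0$, which gives the second claim. The third follows from $\tilde{\mathbb E}P_3=1-\frac2m\sum_C\eta_C$. ∎

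Define the trilinear form
$$T(u,v,w)=\frac1m\sum_C\sum_{\pi\in S_3}\ell_{\pi(1)}(u)\,\ell_{\pi(2)}(v)\,\ell_{\pi(3)}(w).$$

**Lemma D.2.** *For all $u,v,w\in[-1,1]^n$,*
$$T(u,v,w)+3\big(P_2(u)+P_2(v)+P_2(w)\big)\le27\varepsilon.$$

*Proof.* Average the inequality $P\big((s_1u+s_2v+s_3w)/3\big)\le\varepsilon$ over the four sign vectors with $s_1s_2s_3=1$. ∎

### D.2 The bound in terms of the dimension

Put $j=h-3$ and $s=\lceil n/j\rceil$. Partition the variables into $j$ groups of size $s$, adding dummy variables fixed to $1$ if necessary. For $u\in\{\pm1\}^{js}$, define
$$W_u(x)=\prod_{\text{groups }I}\frac12\Big(1+\frac1{\sqrt s}\sum_{i\in I}u_ix_i\Big)^2.$$
For uniform $u$ and $i\ne l$, direct expansion gives the polynomial identities
$$\mathbb E\,W_u=1,\qquad\mathbb E\,u_iW_u=\frac{x_i}{\sqrt s},\qquad\mathbb E\,u_iu_lW_u=\frac{x_ix_l}s.\tag{5}$$
The last one holds whether or not $i$ and $l$ are in the same group.

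Now draw $u$ with probability $2^{-js}\tilde{\mathbb E}W_u$. (For constant $j$, rejection sampling does this efficiently.) Let $\tilde{\mathbb E}_up=\tilde{\mathbb E}[W_up]/\tilde{\mathbb E}W_u$. Since $W_u$ is the square of a polynomial of degree at most $h-3$, this is a pseudo-solution of degree 6. If $\tilde{\mathbb E}W_u=0$, Cauchy-Schwarz gives $\tilde{\mathbb E}[W_up]=0$ for $\deg p\le6$, so such $u$ can be ignored.

Given $u$, let $v$ be the sine vector of $\tilde{\mathbb E}_u$. Put $\beta=\lambda e^{-\lambda}$. By (3), in every clause,
$$\mathbb E[\ell_b(v)\ell_c(v)\mid u]=\beta\,\tilde{\mathbb E}_u\ell_b\ell_c+O\big((\tilde{\mathbb E}_u\ell_b\ell_c)^2\big).$$
By Lemma D.1 for $\tilde{\mathbb E}_u$, the error terms average to $O(\varepsilon)$ over the clauses, and $\mathbb EP_2(v)\ge-O(\varepsilon)$. By (5) and Lemma D.1 for $\tilde{\mathbb E}$,
$$\mathbb EP_2(u)=\frac{\tilde{\mathbb E}P_2}{s}\ge-O(\varepsilon),\qquad\mathbb E\,T(u,v,v)\ge\frac{6\beta}{\sqrt s}\tilde{\mathbb E}P_3-O(\varepsilon)\ge\frac{6\beta}{\sqrt s}-O(\varepsilon).$$
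Lemma D.2 now gives $\varepsilon=\Omega(1/\sqrt s)=\Omega(\sqrt{h/n})$.

### D.3 The bound in terms of the occurrences

Call a clause *good* if $\Delta_C\le1/8$. By Lemma D.1, all but $O(\varepsilon m)$ clauses are good. For a clause on variables $i,p,q$, write $\ell_1\ell_2\ell_3=s_Cx_ix_px_q$. If $C$ is good, then $s_C\tilde{\mathbb E}x_ix_px_q=1-2\eta_C>0$. So the good clauses on one triple of variables share their sign, and there are at most four of them.

Let $u,w\in\{\pm1\}^n$ be independent and uniform. For each variable $i$, we define a set $E_i$ of *arcs*. It has one arc $e$ for every good clause $C$ containing $i$ and every ordering $(p,q)$ of the other two variables of $C$. For this arc, put
$$\psi_e=u_pw_q,\qquad s_e=s_C,\qquad\eta_e=\eta_C.$$
We view $e$ as an edge between $u_p$ and $w_q$ in a bipartite multigraph. Define
$$G_i=\sum_{e\in E_i}s_e\psi_e,\qquad\theta=\frac1{64\sqrt D},\qquad v_i=\sin(\theta G_i).$$

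We have $|E_i|\le\mathbb EG_i^2\le4|E_i|\le8D$, and hypercontractivity gives $\mathbb EG_i^4\le81(\mathbb EG_i^2)^2$. Hence
$$\mathbb E\,G_iv_i\ge\theta\,\mathbb EG_i^2-\tfrac16\theta^3\,\mathbb EG_i^4\ge\tfrac12\theta|E_i|.$$
The good clauses contribute exactly $\frac1m\sum_iG_iv_i$ to $T(u,v,w)$, and each of them gives six arcs. Therefore
$$\mathbb E\,T(u,v,w)\ge3\theta-O(\varepsilon).\tag{6}$$

Clearly $\mathbb EP_2(u)=\mathbb EP_2(w)=0$. It remains to control the correlations in $v$. Any such correlation comes from a cycle of arcs, and we show that these cycles must carry a large defect.

**Lemma D.3.** *If distinct variables $i,j$ share a good clause, and $E$ is the disjoint union of $E_i$ and $E_j$, then*
$$|\mathbb E\,v_iv_j|\le O(\theta^2)\sum_{e\in E}\eta_e.$$

*Proof.* The value $v_i$ is the imaginary part of $\prod_{e\in E_i}(\cos\theta+\mathrm i\,s_e\psi_e\sin\theta)$. Expanding this product, and the one for $v_j$, gives
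$$|\mathbb E\,v_iv_j|\le\sum_{S\in\mathcal O}\theta^{|S|}.$$
Here $\mathcal O$ consists of the sets $S\subseteq E$ in which all degrees are even, and which contain an odd number of arcs from each of $E_i$ and $E_j$.

We claim that $\sum_{e\in S}\eta_e\ge1/4$ for every $S\in\mathcal O$. The set $S$ decomposes into cycles of even length, where two parallel arcs count as a cycle. One of these cycles has an odd number of arcs from $E_i$, and hence also from $E_j$. Let $p_0,p_1,\dots,p_N=p_0$ be the variable indices along it, and let $e_1,\dots,e_N$ be its arcs. Let $i_a\in\{i,j\}$ be such that $e_a\in E_{i_a}$.

In the local distributions of the pseudo-solution, the equation $x_{p_a}=s_{e_a}x_{i_a}x_{p_{a-1}}$ fails with probability $\eta_{e_a}$. Let $Z_a$ be the event
$$x_{p_a}\ne x_{p_0}\prod_{l\le a}s_{e_l}x_{i_l}.$$
The events $Z_{a-1}$ and $Z_a$ and the $a$-th equation involve only the variables $i,j,p_0,p_{a-1},p_a$. Since $h\ge5$, they have a joint distribution. So $\Pr Z_a\le\Pr Z_{a-1}+\eta_{e_a}$, and $\Pr Z_0=0$.

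The event $Z_N$ says that $x_ix_j$ differs from a fixed sign. As $i$ and $j$ share a good clause, $|\tilde{\mathbb E}x_ix_j|\le1/2$, so $\Pr Z_N\ge1/4$. This proves the claim.

Every $\eta_e$ is at most $1/8$. So the claim gives $\sum\eta_e\eta_{e'}\ge1/32$, where the sum is over ordered pairs of distinct arcs of $S$. Put $H=\sum_{e\in E}\eta_e\psi_e$ and $\Psi=\sum_{e\in E}\psi_e$. Every product of the $\psi_e$ has expectation $0$ or $1$, and the product over a set in $\mathcal O$ equals $1$. Comparing terms, we obtain
$$\sum_{S\in\mathcal O}\theta^{|S|}\le32\theta^2\,\mathbb E\Big[H^2\prod_{e\in E}(1+\theta\psi_e)\Big]\le32\theta^2\,\mathbb E\big[H^2e^{\theta\Psi}\big]\le32\theta^2\,\|H\|_4^2\,\big(\mathbb Ee^{2\theta\Psi}\big)^{1/2}.$$

The set $E$ has at most $4D$ arcs, with at most eight between any two vertices. So $\|H\|_2^2\le8\sum_e\eta_e^2\le\sum_e\eta_e$ and $\|\Psi\|_2^2\le32D$. Hypercontractivity gives $\|H\|_4^2\le9\sum_e\eta_e$ and
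$$\mathbb Ee^{2\theta\Psi}\le1+\sum_{l\ge1}\frac{(2\theta l\|\Psi\|_2)^l}{l!}\le\sum_{l\ge0}\big(2e\theta\sqrt{32D}\big)^l\le2.$$
This proves the lemma. ∎

*Proof of Theorem 5.3.* Section D.2 gives $\varepsilon=\Omega(\sqrt{h/n})$. For the other bound, sum Lemma D.3 over the three pairs of variables in each good clause. Each variable lies in at most $2D$ of these pairs. The sum is therefore at most
$$O(\theta^2D)\sum_i\sum_{e\in E_i}\eta_e=O\Big(\sum_C\eta_C\Big)=O(\varepsilon m).$$
There are only $O(\varepsilon m)$ other clauses, so $\mathbb EP_2(v)\ge-O(\varepsilon)$. Combining this with (6) and Lemma D.2 gives $\varepsilon=\Omega(\theta)=\Omega(1/\sqrt D)$. ∎
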